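\documentclass[10pt,reqno]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{assumption}[definition]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Pk}{\mathbb{P}^k}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Vh}{V_{\mathrm{harm}}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
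\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Spectrally equivalent $\mathcal{H}^2$-inverses]{Spectrally equivalent $\mathcal{H}^2$-inverses for RBF interpolation\\ on arbitrary point sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study interpolation in $\R^d$, $d\ge2$, by radial basis functions that are fundamental solutions of an operator $\sum_{l\le k}\sigma_l(-\Delta)^l$ with nonnegative coefficients and integer order $k>d/2$. Polyharmonic splines are an example. For every finite unisolvent point set and every $\eps\in(0,1/2]$, the main block $\bS$ of the inverse interpolation matrix has an approximation $\bM$ with $(1-\eps)\bS\preceq\bM\preceq(1+\eps)\bS$ all of whose admissible blocks have rank $\mathcal{O}(\ln(1/\eps)^{d-1})$. The constant depends only on $d$, $k$ and the admissibility parameter. The matrix $\bM$ has an $\mathcal{H}^2$-representation of size $\mathcal{O}(N\ln(1/\eps)^{d-1})$, where $N$ is the number of points. We also show that the exponent $d-1$ in the rank bound is optimal in the worst case.
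\end{abstract}

\maketitle

\section{Introduction}

Radial basis functions (RBFs) are a standard means of fitting scattered data, and they are used throughout spatial statistics, machine learning and meshfree numerics \cite{Duchon,Wahba,Wendland}. They require no mesh, but they lead to linear systems that are dense and ill-conditioned.

Hierarchical matrices \cite{Hackbusch} address both difficulties. They compress the system matrix blockwise, and their approximate arithmetic yields direct solvers and preconditioners. This presupposes that the inverse is itself close to a matrix of low block rank. For finite element matrices, that has been established in \cite{BH03,Boerm,FMP15,AFMexp}, among others. For RBF interpolation it is due to Angleitner, Faustmann and Melenk \cite{AFM}. They consider $N$ points in a fixed bounded set that contain a fixed unisolvent subset and whose separation distance satisfies $1\le CN^{\sigma_{\mathrm{card}}}h_{\min}^d$. They approximate the main block $\bS$ of the inverse by an $\mathcal{H}$-matrix $\bM$ of block rank $r$ with
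\begin{equation}\label{eq:AFM}
\|\bS-\bM\|_2\le C\ln(N)\,N^{\sigma_{\mathrm{card}}(3k-d)/d}\exp(-\sigma r^{1/(d+1)}).
\end{equation}
The factor $\ln(N)$ comes from the depth of the cluster tree, on which a further assumption is made.

The local approximation theory behind such bounds has since been sharpened. Ma \cite{Ma} improved the exponent $1/(d+1)$ to $1/d$ in a general framework. For scalar second order equations, the exponent $1/(d-1)$ was obtained by Jin \cite{Jin} and by Hauck, Ma and Peterseim \cite{HMP}, using a determinant argument of Li and Wang \cite{LiWang}. These are estimates for one pair of subdomains. Summing them over a block partition leaves the dependence on the tree depth in place, and a spectral equivalence derived from an absolute error bound involves the condition number as well. For second order problems, Bebendorf, Bollh\"ofer and Bratsch \cite{BBB} obtain spectral equivalence by preserving test vectors and adapting the truncation threshold. In another direction, Sch\"afer, Sullivan and Owhadi \cite{SSO} and Sch\"afer, Katzfuss and Owhadi \cite{SKO} approximate inverse kernel matrices by sparse Cholesky factors with $\mathcal{O}(N\ln(N/\eps)^d)$ entries. Their analysis concerns Green's functions of Dirichlet problems, and the constants depend on the homogeneity of the points. For arbitrary finite sets, Fefferman, Israel and Luli \cite{FIL} describe Sobolev trace norms up to a constant factor with $\mathcal{O}(N)$ data, for integrability exponents $p>d$.

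In this paper we remove the dependence on the point set altogether. For the kernels of \cite{AFM} and $d\ge2$, Theorem~\ref{thm:main} provides a matrix with
\[
(1-\eps)\bS\preceq\bM\preceq(1+\eps)\bS
\]
whose admissible blocks have rank $\mathcal{O}(\ln(1/\eps)^{d-1})$. The points need only be unisolvent. The rank bound involves neither $N$, nor the separation distance, nor the coefficients of the operator, and one matrix serves all block partitions at once. In the format of \eqref{eq:AFM}, we get
\[
\|\bS-\bM\|_2\le2\exp(-\sigma r^{1/(d-1)})\|\bS\|_2,
\]
and Theorem~\ref{thm:lower} shows that this exponent cannot be increased. Moreover, $\bM$ has nested cluster bases and can be stored and applied at cost $\mathcal{O}(N\ln(1/\eps)^{d-1})$. Like \eqref{eq:AFM}, these are existence results. In contrast to \cite{SSO,SKO}, we give no fast algorithm for computing the approximation.

The exponent comes from adapting the determinant argument of \cite{LiWang,HMP} to the locally harmonic spaces of \cite{AFM}. The main new step is to sum the errors over arbitrarily many levels without loss. We write $\bS$ exactly as a fast multipole scheme \cite{GR} built on B-splines, and we truncate its upward pass. Every discarded part has vanishing moments of four kinds, and it meets the interpolant only through a commutator of order $2k-1$. The errors are therefore controlled by a square function of Dorronsoro type \cite{Dorronsoro}. This use of vanishing moments is modelled on the $T(1)$ theorem and its numerical version \cite{DJ,BCR}.

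Section~\ref{sec:main} introduces the interpolation problem and states the results. Section~\ref{sec:proof} proves the upper bounds, with the summation across levels in Lemma~\ref{lem:levels} as the central step. Section~\ref{sec:examples} discusses concrete kernels and the point sets behind the lower bound.

Regarding notation, $a\lesssim b$ means $a\le Cb$ with a constant $C$ that depends only on $d$ and $k$, unless stated otherwise. Vectors and matrices are set in boldface. For symmetric matrices, $\bM\preceq\bM'$ means that $\bM'-\bM$ is positive semi-definite. Singular values are written $s_1\ge s_2\ge\cdots$, and $\ip{\cdot}{\cdot}$ denotes both the Euclidean and the $L^2(\R^d)$ inner product. We write $\nabla^lv$ for the tensor of all derivatives of order $l$, $|v|_{H^l(\Omega)}:=\|\nabla^lv\|_{L^2(\Omega)}$, and $\mathbb{P}^l$ for the polynomials of degree at most $l$, with $\mathbb{P}^{-1}:=\{0\}$. Cubes are axes-parallel, and $tB$ is the cube $B$ dilated by the factor $t$ about its center. Numbered references to \cite{AFM} follow its arXiv version of September 2021.

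\section{Main results}\label{sec:main}

\subsection{The interpolation problem}

We use the variational setting of \cite{AFM}.

\begin{definition}\label{def:native}
Let $d\ge2$, $k>d/2$ and $0\le k_{\min}\le k$ be integers. Let $\sigma_0,\dots,\sigma_k\ge0$ satisfy $\sigma_{k_{\min}},\sigma_k>0$ and $\sigma_l=0$ for $l<k_{\min}$. The \emph{native space} and its bilinear form are
\[
V:=\{v\in L^1_{\mathrm{loc}}(\R^d)\,|\,\nabla^lv\in L^2(\R^d)\text{ for }k_{\min}\le l\le k\},\qquad
a(u,v):=\sum_{l=k_{\min}}^k\sigma_l\ip{\nabla^lu}{\nabla^lv}.
\]
We set $|v|_a:=a(v,v)^{1/2}$, $P:=\mathbb{P}^{k_{\min}-1}$ and $\LL:=\sum_l\sigma_l(-\Delta)^l$.
\end{definition}

\begin{definition}\label{def:points}
The \emph{interpolation points} $X=\{x_1,\dots,x_N\}\subseteq\R^d$, $N\ge2$, are pairwise distinct and \emph{unisolvent}, that is, no nonzero $p\in P$ vanishes on $X$. We write $Ev:=(v(x_n))_{n=1}^N$ and $X_I:=\{x_n\,|\,n\in I\}$.
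\end{definition}

Unisolvency is needed for the interpolant to be unique, and it is void if $k_{\min}=0$. For $\bff\in\R^N$, we denote by $U\bff$ the unique minimizer of $|u|_a$ among all $u\in V$ with $Eu=\bff$.

\subsection{The fundamental solution and the linear system}

Let $\bC:=\{\bc\in\R^N\,|\,\ip{\bc}{Ep}=0\text{ for all }p\in P\}$. Throughout, we make the following assumption from \cite{AFM}, where it is verified for thin-plate splines and Mat\'ern functions.

\begin{assumption}\label{ass:phi}
The function $\varphi\in C^0(\R^d)$ satisfies $\LL\varphi=\delta_0$ in the sense of distributions, and $\sum_n\bc_n\varphi(\cdot-x_n)\in V$ for all $\bc\in\bC$.
\end{assumption}

Let $\bA:=(\varphi(x_n-x_{n'}))_{n,n'=1}^N$ and $\bB:=(\pi_\alpha(x_n))_{\alpha,n}$, where $(\pi_\alpha)$ is a basis of $P$. The interpolation matrix is invertible, and we define its \emph{main inverse block} $\bS\in\R^{N\times N}$ by
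\[
\begin{pmatrix}\bA&\bB^T\\ \bB&\boldsymbol0\end{pmatrix}^{-1}=\begin{pmatrix}\bS&*\\ *&*\end{pmatrix}.
\]
This is the matrix $\bS_{11}$ of \cite{AFM}. It maps the data to the RBF coefficients: $U\bff-\sum_n(\bS\bff)_n\varphi(\cdot-x_n)\in P$. It is symmetric and positive semi-definite with range $\bC$, and
\begin{equation}\label{eq:SA}
\bS\bA\bc=\bc\qquad\text{for all }\bc\in\bC.
\end{equation}
If $k_{\min}=0$, then $\bS=\bA^{-1}$.

\subsection{Hierarchical matrices}

\begin{definition}
Let $\eta>0$. A pair $(I,J)$ of disjoint nonempty subsets of $\{1,\dots,N\}$ is \emph{$\eta$-admissible} if
\[
\min\{\diam X_I,\diam X_J\}\le\eta\dist(X_I,X_J).
\]
An \emph{$\eta$-admissible block partition} $\mathcal{P}$ is a partition of $\{1,\dots,N\}^2$ into blocks $I\times J$, each of which is $\eta$-admissible or \emph{small}, meaning $\min\{\#I,\#J\}\le\sigma_{\mathrm{small}}$. The set $\mathcal{H}(\mathcal{P},r)$ consists of the matrices whose rank is at most $r$ on every admissible block of $\mathcal{P}$.
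\end{definition}

Every partition allowed in \cite[Definition~2.16]{AFM} is of this kind. We impose no condition on depth or sparsity.

An \emph{$\mathcal{H}^2$-representation} \cite{Hackbusch} of a symmetric matrix consists of a tree of index clusters $I$, a partition into blocks of clusters, and factorizations $\bM|_{I\times J}=\bV_I\boldsymbol{K}_{IJ}\bV_J^T$ of the admissible blocks. The bases are nested: if $I'$ is a son of $I$, then the rows of $\bV_I$ that belong to $I'$ are given by $\bV_{I'}$ times a transfer matrix. One stores the leaf bases, the transfer matrices, the matrices $\boldsymbol{K}_{IJ}$ and the remaining blocks.

\subsection{The main result}

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $k>d/2$ be integers. There is a constant $C(d,k)$ with the following property. For all coefficients as in Definition~\ref{def:native}, all points as in Definition~\ref{def:points} and all $\eps\in(0,1/2]$, there exists a symmetric matrix $\bM\in\R^{N\times N}$ such that:
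\begin{enumerate}
\item \emph{Spectral equivalence:} $(1-\eps)\bS\preceq\bM\preceq(1+\eps)\bS$.
\item \emph{Rank bound:} For every $\eta>0$ and every $\eta$-admissible pair $(I,J)$,
\[
\rank(\bM|_{I\times J})\le C(d,k)(1+\eta)^d\ln(1/\eps)^{d-1}.
\]
\end{enumerate}
\end{theorem}

By (1), the matrices $\bM$ and $\bS$ have the same kernel and range. In view of \eqref{eq:SA}, the restriction of $\bM\bA$ to $\bC$ has its spectrum in $[1-\eps,1+\eps]$, however ill-conditioned $\bA$ may be.

\begin{corollary}\label{cor:H}
In the setting of Theorem~\ref{thm:main}, let $\mathcal{P}$ be an $\eta$-admissible block partition. There is $\sigma=\sigma(d,k,\eta)>0$ such that, for every $r\in\N$, some symmetric $\bM\in\mathcal{H}(\mathcal{P},r)$ satisfies
\[
|\ip{(\bS-\bM)\bff}{\bff}|\le2\exp(-\sigma r^{1/(d-1)})\ip{\bS\bff}{\bff}\qquad\text{for all }\bff\in\R^N.
\]
In particular, $\|\bS-\bM\|_2\le2\exp(-\sigma r^{1/(d-1)})\|\bS\|_2$. Under the assumptions of \cite[Theorem~2.18]{AFM}, this gives
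\[
\|\bS-\bM\|_2\le CN^{\sigma_{\mathrm{card}}(2k-d)/d}\exp(-\sigma r^{1/(d-1)}),
\]
where $C$ may depend on the same quantities as the constant in \eqref{eq:AFM}.
\end{corollary}

\begin{corollary}\label{cor:H2}
The matrix $\bM$ from Theorem~\ref{thm:main} has an $\mathcal{H}^2$-representation for which the storage and the number of operations in a matrix-vector product are $\lesssim N\ln(1/\eps)^{d-1}$.
\end{corollary}

The rank bound is attained on uniform grids in a fixed set with two components.

\begin{theorem}\label{thm:lower}
Fix $d\ge2$, $k$, the coefficients $\sigma_l$, the function $\varphi$ and $\eta>0$. There are constants $c,C>0$ and $t\in2^{-\N}$ such that the following holds. Let
\[
K_0:=[-t,t]^d,\qquad K_1:=[-2,2]^d\setminus(-1,1)^d,\qquad X:=(K_0\cup K_1)\cap\delta\Z^d,
\]
where $\delta\in2^{-\N}$ and $\delta\le t$. Let $I$ and $J$ index the points in $K_0$ and $K_1$. Then $X$ is unisolvent, $(I,J)$ is $\eta$-admissible, and
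\[
s_{r+1}(\bS|_{I\times J})\ge cN^{-2}\exp(-Cr^{1/(d-1)})\qquad\text{for }1\le r\le cN^{(d-1)/d}.
\]
\end{theorem}

These point sets satisfy the assumptions of \cite{AFM} with $\sigma_{\mathrm{card}}=1$, so $\|\bS\|_2$ grows only polynomially in $N$. For $r=\lfloor cN^{(d-1)/d}\rfloor$, all powers of $N$ are absorbed by the exponential. Hence the exponent $d-1$ in Theorem~\ref{thm:main} cannot be lowered.

For a partition generated by geometric bisection, such as the one in Section~\ref{ssec:storage}, the set $I\times J$ meets a number $q$ of blocks that is bounded independently of $N$. A matrix in $\mathcal{H}(\mathcal{P},r)$ has rank at most $q\max\{r,\sigma_{\mathrm{small}}\}$ on $I\times J$. Thus the exponent $1/(d-1)$ in Corollary~\ref{cor:H} cannot be raised, even at the price of a factor that is polynomial in $N$.

\section{Proof of main results}\label{sec:proof}

\subsection{The native space and its Green operator}

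Let $V_0:=\{v\in V\,|\,Ev=\boldsymbol0\}$. We use the following standard facts, see \cite[Sections~3.1--3.3]{AFM}. They concern a single point set and require only its unisolvency.

\begin{lemma}\label{lem:facts}
\leavevmode
\begin{enumerate}
\item We have $H^k(\R^d)\subseteq V\subseteq H^k_{\mathrm{loc}}(\R^d)\subseteq C^0(\R^d)$, and $C_0^\infty(\R^d)$ is dense in $V$ with respect to $|\cdot|_a$.
\item The space $(V_0,a)$ is a Hilbert space. If $\Omega$ is a ball and $\Xi$ is a finite unisolvent set, then $\|v\|_{H^k(\Omega)}\le C(a,\Omega,\Xi)|v|_a$ for all $v\in V$ that vanish on $\Xi$.
\item For all $\bff\in\R^N$ and $v\in V$, we have $a(U\bff,v)=\ip{\bS\bff}{Ev}$. In particular, $a(U\bff,v)=0$ for $v\in V_0$, and $\ip{\bS\bff}{\bff}=|U\bff|_a^2$.
\end{enumerate}
\end{lemma}

\begin{definition}
For $z\in L^2(\R^d)$ with bounded support, let $Gz\in V_0$ be the solution of $a(Gz,v)=\ip zv$ for all $v\in V_0$.
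\end{definition}

The form $\ip{z'}{Gz}=a(Gz',Gz)$ is symmetric. Since $v-UEv\in V_0$, we also have
\begin{equation}\label{eq:green}
a(v,Gz)=\ip z{v-UEv}\qquad\text{for all }v\in V.
\end{equation}

For a length $h>0$ and an open set $\Omega$, we introduce
\[
W(h)^2:=\sum_{l=1}^k\sigma_lh^{-2l},\qquad
\|v\|_{h,\Omega}^2:=\sum_{l=1}^k\sigma_l\sum_{i=0}^{l}h^{2(i-l)}|v|_{H^i(\Omega)}^2,\qquad
[v]_{h,\Omega}^2:=\sum_{l=1}^k\sigma_l\sum_{i=0}^{l-1}h^{2(i-l)}|v|_{H^i(\Omega)}^2.
\]
The coefficient $\sigma_0$ is left out on purpose. Its term in $a$ commutes with multiplication, and we only ever use its sign. Note that
\begin{equation}\label{eq:weights}
W(h)\|v\|_{L^2(\Omega)}\le[v]_{h,\Omega}\le\|v\|_{h,\Omega},\qquad hW(h)|v|_{H^1(\Omega)}\le\|v\|_{h,\Omega},\qquad W(h/2)\ge2W(h).
\end{equation}

We call $\zeta\in C^{k+1}(\R^d)$ an \emph{$h$-multiplier on $\Omega$} if it has compact support in $\Omega$ and $|\nabla^i\zeta|\lesssim h^{-i}$ for $0\le i\le k+1$. In that case $\|\zeta v\|_{h,\R^d}\lesssim\|v\|_{h,\Omega}$. For $1\le l\le k$, the expression $F_lv:=\nabla^l(\zeta v)-\zeta\nabla^lv$ satisfies
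\begin{equation}\label{eq:F}
|F_lv|\lesssim\sum_{i<l}h^{i-l}|\nabla^iv|,\qquad|\nabla F_lv|\lesssim h^{-1}\sum_{i\le l}h^{i-l}|\nabla^iv|.
\end{equation}
We also write $a(v,w)$ when one argument has compact support in an open set on which the other is locally in $H^k$.

\begin{lemma}\label{lem:comm}
Let $\zeta$ be an $h$-multiplier on $\Omega$. The \emph{commutator} $\Gamma_\zeta(v,w):=a(\zeta v,w)-a(v,\zeta w)$ satisfies
\[
|\Gamma_\zeta(v,w)|\lesssim[v]_{h,\Omega}\|w\|_{h,\Omega}\qquad\text{for all }v,w\in H^k(\Omega).
\]
\end{lemma}

\begin{proof}
The terms without a derivative on $\zeta$ cancel. One integration by parts gives
\[
\Gamma_\zeta(v,w)=\sum_{l=1}^k\sigma_l\big(\ip{F_lv}{\nabla^lw}-\ip{\nabla^lv}{F_lw}\big)=\sum_{l=1}^k\sigma_l\big(\ip{F_lv}{\nabla^lw}+\ip{\nabla^{l-1}v}{\operatorname{div}F_lw}\big).
\]
Now apply \eqref{eq:F} and the Cauchy--Schwarz inequality.
\end{proof}

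\subsection{The space $\Vh(B)$}

The following is a local version of the space used in \cite{AFM}.

\begin{definition}
For an open cube $B$, the space $\Vh(B)$ consists of all $u\in L^2(B)\cap H^k_{\mathrm{loc}}(B)$ that vanish on $X\cap B$ and satisfy $a(u,v)=0$ for all $v\in V_0$ with compact support in $B$.
\end{definition}

Restriction to a subcube $B'$ maps $\Vh(B)$ into $\Vh(B')$. If $z$ vanishes on $B$, then $Gz|_B\in\Vh(B)$. If $\bff$ vanishes at the points in $B$, then $U\bff|_B\in\Vh(B)$.

\begin{lemma}\label{lem:cacc}
Let $B'\subseteq B$ be open cubes with $\dist(B',\partial B)\ge h>0$. Then the \emph{Caccioppoli inequality}
\[
\|u\|_{h,B'}\lesssim W(h)\|u\|_{L^2(B)}
\]
holds for all $u\in\Vh(B)$.
\end{lemma}

\begin{proof}
Choose a smooth $h$-multiplier $\kappa$ on $B$ with $0\le\kappa\le1$ and $\kappa=1$ on $B'$. Fix $1\le l\le k$ and set
\[
t_i:=h^{i-l}\|\kappa^{k-l+i}\nabla^iu\|_{L^2(B)},\qquad0\le i\le l.
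\]
For $0<i<l$, integration by parts yields $t_i^2\lesssim t_{i-1}(t_i+t_{i+1})$. Hence $t_i\le\theta t_{i+1}+C_\theta t_{i-1}$ for every $\theta>0$. By induction on $i$ we get $t_i\le\theta t_{i+1}+C_\theta t_0$ for every $\theta>0$, and then also $t_i\le\theta t_l+C_\theta t_0$ for $i<l$. Since $|\nabla^s\kappa^{2k}|\lesssim h^{-s}\kappa^{2k-s}$ for $s\le k$, Leibniz' rule shows
\[
\ip{\nabla^lu}{\nabla^l(\kappa^{2k}u)}\ge t_l^2-Ct_l\sum_{i<l}t_i\ge c\sum_{i\le l}t_i^2-C'h^{-2l}\|u\|_{L^2(B)}^2,
\]
with positive constants that depend only on $d$ and $k$. Multiply by $\sigma_l$ and sum over $l$. The claim follows because $\kappa^{2k}u\in V_0$, so that $a(u,\kappa^{2k}u)=0$, and because the term of order zero in this identity is nonnegative.
\end{proof}

In particular, $L^2(B)$-convergence in $\Vh(B)$ implies convergence in $H^k_{\mathrm{loc}}(B)$. So $\Vh(B)$ is closed in $L^2(B)$, and its restriction to a relatively compact subcube is a compact operator. From now on, we extend functions by zero and regard $\Vh(B)$ as a closed subspace of $L^2(\R^d)$.

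The next lemma adapts the determinant argument of \cite{LiWang,HMP}. We combine it with a Whitney decomposition, which lets us work with $L^2$-norms.

\begin{lemma}\label{lem:width}
Let $Q$ be an open cube and $L\in\N$. There is a closed subspace of $\Vh(4Q)$ of codimension $\lesssim L^{d-1}$ on which
\begin{equation}\label{eq:small}
\|u\|_{L^2(\frac72Q)}\le2^{-L}\|u\|_{L^2(4Q)}.
\end{equation}
\end{lemma}

\begin{proof}
Set $B_i:=(\frac72+\frac i{4L})Q$ for $0\le i\le2L$, and let $\mathcal{R}_i:\Vh(B_i)\to\Vh(B_{i-1})$ be the restriction. Each $\mathcal{R}_i$ is a compact contraction.

Take a Whitney decomposition of $B_i$ \cite[Chapter~VI]{Stein}. Its dyadic cubes $T$ satisfy $\diam T\le\dist(T,\partial B_i)\le4\diam T$, and the cubes $\frac98T$ lie in $B_i$ and have bounded overlap. Let $s$ be the side length of $Q$. There are $\lesssim(s/t)^{d-1}$ Whitney cubes of side $t$, and those that meet $B_{i-1}$ have $t\gtrsim s/L$. As $d\ge2$, only $\lesssim L^{d-1}$ of them meet $B_{i-1}$.

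Split each of these into $K^d$ congruent subcubes. If $u\in\Vh(B_i)$ has mean zero on all subcubes, then Poincar\'e's inequality, \eqref{eq:weights} and Lemma~\ref{lem:cacc} give
\[
\|u\|_{L^2(B_{i-1})}^2\lesssim K^{-2}\sum_T(\diam T)^2|u|_{H^1(T)}^2\lesssim K^{-2}\sum_T\|u\|^2_{L^2(\frac98T)}\lesssim K^{-2}\|u\|_{L^2(B_i)}^2.
\]
With $K=K(d,k)$ large, we find an integer $1\le n\lesssim L^{d-1}$ such that $s_{n+1}(\mathcal{R}_i)\le1/2$ for all $i$.

Horn's inequality states that $\prod_{p\le q}s_p(\mathcal{R}\mathcal{R}')\le\prod_{p\le q}s_p(\mathcal{R})s_p(\mathcal{R}')$ for compact operators between Hilbert spaces \cite[Chapter~II]{GK}. For $\mathcal{R}:=\mathcal{R}_1\cdots\mathcal{R}_{2L}$, it yields
\[
s_{2n}(\mathcal{R})^{2n}\le\prod_{p\le2n}s_p(\mathcal{R})\le\prod_{i=1}^{2L}\prod_{p\le2n}s_p(\mathcal{R}_i)\le2^{-2Ln}.
\]
Thus $s_{2n}(\mathcal{R})\le2^{-L}$, which is the assertion.
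\end{proof}

\subsection{B-splines and the square function}

Let $m:=k+1$, and let $\chi\in C^{2k}(\R^d)$ be the centered tensor product cardinal B-spline of order $2m$. It is positive on $(-m,m)^d$ and zero elsewhere. For $j\in\Z$, set $h_j:=2^{-j}$ and
\[
\QQ_j:=\{y+h_j(-m,m)^d\,|\,y\in h_j\Z^d\}.
\]
For $Q\in\QQ_j$ with center $y$, we write $j(Q):=j$, $h_Q:=h_j$, $W_Q:=W(h_j)$ and $\chi_Q:=\chi((\cdot-y)/h_j)$. For every fixed $t$, the cubes $tQ$, $Q\in\QQ_j$, have bounded overlap.

We recall some standard properties \cite{deBoor}. The functions $\chi_Q$, $Q\in\QQ_j$, form a partition of unity. A locally finite linear combination $\zeta$ of them has, on every level $i\ge j$, a unique expansion
\[
\zeta=\sum_{R\in\QQ_i}\zeta[R]\chi_R,\qquad\text{and}\qquad|\zeta[R]|\lesssim\|\zeta\|_{L^\infty(R)}.
\]
Applying this bound to $\zeta-\zeta(x)$ gives
\begin{equation}\label{eq:freeze}
|\zeta(x)-\zeta[R]|\lesssim h_R\|\nabla\zeta\|_{L^\infty(\R^d)}\qquad\text{for }x\in4R.
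\end{equation}
The coefficients $c_{QR}:=\chi_Q[R]$, defined for $j(R)\ge j(Q)$, are nonnegative and satisfy $\sum_{Q\in\QQ_j}c_{QR}=1$. If $c_{QR}\ne0$, then $R\subseteq Q$. It follows that
\begin{equation}\label{eq:nest}
c_{QR}\neq0,\quad j(R)>j(Q)\qquad\Longrightarrow\qquad4R\subseteq\tfrac52Q.
\end{equation}

\begin{definition}
Two cubes $Q,Q'\in\QQ_j$ are \emph{far} if $4Q\cap4Q'=\emptyset$, and \emph{near} otherwise. We set $\psi_Q:=\sum_{Q'\text{ near }Q}\chi_{Q'}$.
\end{definition}

Then $\chi_Q$ is an $h_Q$-multiplier on $3Q$, and $\psi_Q$ is an $h_Q$-multiplier on $10Q$ that equals one on $4Q$. Points in near cubes of level $j$ have distance less than $10mh_j$ in the maximum norm. By \eqref{eq:nest},
\begin{equation}\label{eq:nestpsi}
\psi_Q[R]\ne0,\quad j(R)>j(Q)\qquad\Longrightarrow\qquad4R\subseteq11Q.
\end{equation}

For a cube $B$, let $p_B$ be the $L^2(B)$-orthogonal projection onto $\Pk$. The Bramble--Hilbert lemma reads
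\begin{equation}\label{eq:BH}
|v-p_Bv|_{H^i(B)}\lesssim(\diam B)^{s-i}|v|_{H^s(B)},\qquad0\le i\le s\le k+1.
\end{equation}

\begin{definition}
For $v\in V$, we set $\beta_Q(v):=[v-p_{10Q}v]_{h_Q,10Q}$.
\end{definition}

Polynomials of degree $k$ are removed here, while only derivatives of order below $k$ are measured. This is what makes the sum over all levels converge, as in \cite{Dorronsoro}.

\begin{lemma}\label{lem:square}
For all $v\in V$, we have $\sum_{j\in\Z}\sum_{Q\in\QQ_j}\beta_Q(v)^2\lesssim|v|_a^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:BH}, each seminorm $\beta_Q$ is bounded by a multiple of $|\cdot|_a$. By density, we may therefore assume $v\in C_0^\infty(\R^d)$. Let $v_j$ be the part of $v$ with frequencies $|\xi|\le2^j$. For $Q\in\QQ_j$, apply \eqref{eq:BH} to $v-v_j$ with $s=l-1$ and to $v_j$ with $s=l+1$. This gives
\[
\beta_Q(v)^2\lesssim\sum_{l=1}^k\sigma_l\big(4^j|v-v_j|^2_{H^{l-1}(10Q)}+4^{-j}|v_j|^2_{H^{l+1}(10Q)}\big).
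\]
Sum over $Q$ and $j$, and use Plancherel's theorem together with
\[
\sum_{2^j<|\xi|}4^j|\xi|^{-2}+\sum_{2^j\ge|\xi|}4^{-j}|\xi|^2\le\frac83.\qedhere
\]
\end{proof}

\subsection{The representation formula for the inverse matrix}

Fix integers $j_0<j_1$ such that
\begin{equation}\label{eq:j0j1}
h_{j_0}\ge\diam X,\qquad10mh_{j_1}\le\min_{n\ne n'}\|x_n-x_{n'}\|_\infty.
\end{equation}
From here on, all cubes $Q,R$ have levels in $\{j_0,\dots,j_1\}$. None of our constants will depend on $j_1-j_0$.

Let $\theta_{QQ'}$ be one for far pairs and zero for near pairs. For $R,R'\in\QQ_j$, define the symmetric weights
\[
\omega_{RR'}:=\theta_{RR'}-\sum_{Q,Q'\in\QQ_{j-1}}\theta_{QQ'}c_{QR}c_{Q'R'},
\]
where the sum is omitted if $j=j_0$. We set $\omega_{RR'}:=0$ for cubes of different levels.

\begin{lemma}\label{lem:omega}
If $\omega_{QQ'}\ne0$, then $Q$ and $Q'$ are far. Furthermore,
\begin{align}
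\sum_{j(Q)\le j(R)}\sum_{Q'}\omega_{QQ'}c_{QR}\chi_{Q'}&=1-\psi_R&&\text{for every }R,\label{eq:tele}\\
\sum_{Q,Q'}\omega_{QQ'}\chi_Q(x_n)\chi_{Q'}(x_{n'})&=1-\delta_{nn'}&&\text{for all }n,n'.\label{eq:offdiag}
\end{align}
\end{lemma}

\begin{proof}
If $Q,Q'$ are far and $c_{QR}c_{Q'R'}\ne0$, then $R,R'$ are far by \eqref{eq:nest}. This proves the first claim. By the definition of $\omega$, the following sum telescopes:
\[
\sum_{j=j_0}^i\sum_{Q,Q'\in\QQ_j}\omega_{QQ'}\chi_Q(x)\chi_{Q'}(y)=\sum_{R,R'\in\QQ_i}\theta_{RR'}\chi_R(x)\chi_{R'}(y)=\sum_{R\in\QQ_i}\chi_R(x)(1-\psi_R(y)).
\]
Comparing the coefficients of $\chi_R(x)$ gives \eqref{eq:tele}. If $i=j_1$ and $x_n\in R$, then $\psi_R(x_{n'})=\delta_{nn'}$ by \eqref{eq:j0j1}. This gives \eqref{eq:offdiag}.
\end{proof}

\begin{definition}
For $\bff\in\R^N$, the \emph{multipole density} $\mu_Q\bff\in\Vh(4Q)$ is defined by
\[
\ip{\mu_Q\bff}w=a(\chi_QU\bff,w)\qquad\text{for all }w\in\Vh(4Q).
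\]
\end{definition}

The right-hand side is a continuous functional of $w$ by Lemma~\ref{lem:cacc}. If $\bff$ vanishes at the points in $Q$, then $\chi_QU\bff\in V_0$ and hence $\mu_Q\bff=0$. In particular, only finitely many densities are nonzero. For a function $\zeta$, we write $\zeta\bff:=(\zeta(x_n)\bff_n)_{n=1}^N$.

\begin{lemma}\label{lem:rep}
If $z\in L^2(\R^d)$ has bounded support and vanishes on $4Q$, then
\begin{equation}\label{eq:far}
\ip{\mu_Q\bff}{Gz}=-\ip z{U(\chi_Q\bff)}.
\end{equation}
For all $\bff,\bg\in\R^N$, we have
\begin{equation}\label{eq:rep}
\ip{\bS\bff}\bg=\sum_n\bS_{nn}\bff_n\bg_n-\sum_{Q,Q'}\omega_{QQ'}\ip{\mu_Q\bff}{G\mu_{Q'}\bg}.
\end{equation}
\end{lemma}

\begin{proof}
Since $Gz|_{4Q}\in\Vh(4Q)$, the left-hand side of \eqref{eq:far} equals $a(\chi_QU\bff,Gz)$. So \eqref{eq:far} follows from \eqref{eq:green} and $\chi_Qz=0$. If $Q,Q'$ are far, then $U(\chi_Q\bff)|_{4Q'}\in\Vh(4Q')$. Therefore
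\[
\ip{\mu_Q\bff}{G\mu_{Q'}\bg}=-\ip{\mu_{Q'}\bg}{U(\chi_Q\bff)}=-a(\chi_{Q'}U\bg,U(\chi_Q\bff))=-\ip{\bS(\chi_Q\bff)}{\chi_{Q'}\bg}.
\]
Multiply by $\omega_{QQ'}$, sum, and use \eqref{eq:offdiag}.
\end{proof}

\subsection{The discarded spaces}

Fix $L\in\N$. We now single out the part of $\Vh(4Q)$ that can be dropped from \eqref{eq:rep}.

\begin{definition}\label{def:Z}
Let $Z_Q$ consist of all $z$ in the subspace from Lemma~\ref{lem:width} that satisfy, for all $p\in\Pk$,
\[
\ip zp=0,\qquad\Gamma_{\chi_Q}(p,z)=0,\qquad\int_{12Q}p\,Gz\,\mathrm{d}x=0,\qquad\Gamma_{\psi_Q}(p,Gz)=0.
\]
Let $Y_Q$ be the orthogonal complement of $Z_Q$ in $\Vh(4Q)$. For $z\in Z_Q$, we set $|z|_Q:=W_Q^{-1}\|z\|_{L^2(\R^d)}$.
\end{definition}

These are $4\dim\Pk$ continuous linear conditions. Hence $Z_Q$ is closed and
\begin{equation}\label{eq:dimY}
\dim Y_Q\lesssim L^{d-1}.
\end{equation}

\begin{lemma}\label{lem:Z}
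Let $z\in Z_Q$, $e:=W_Q^{-2}z$ and $v\in V$. Then:
\begin{enumerate}
\item $|\ip zv|\le|z|_Q\,\beta_Q(v)$.
\item $\|e\|_{h_Q,3Q}\lesssim2^{-L}|z|_Q$ and $|\Gamma_{\chi_Q}(v,e)|\lesssim2^{-L}|z|_Q\,\beta_Q(v)$.
\item $|Gz|_a+\|Gz\|_{h_Q,12Q}\lesssim|z|_Q$ and $|\Gamma_{\psi_Q}(v,Gz)|\lesssim|z|_Q\,\beta_Q(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the first, second and fourth condition in Definition~\ref{def:Z}, we may replace $v$ by $v-p_{10Q}v$ on all left-hand sides. Then (1) follows from \eqref{eq:weights}.

Lemma~\ref{lem:cacc} and \eqref{eq:small} give $\|z\|_{h_Q,3Q}\lesssim2^{-L}W_Q\|z\|_{L^2(4Q)}$. Together with Lemma~\ref{lem:comm}, this proves (2).

By (1) and Lemma~\ref{lem:square}, we have $|Gz|_a^2=\ip z{Gz}\lesssim|z|_Q|Gz|_a$. The third condition in Definition~\ref{def:Z} says that $p_{12Q}Gz=0$, so \eqref{eq:BH} yields $\|Gz\|_{h_Q,12Q}\lesssim|Gz|_a$. Lemma~\ref{lem:comm} completes the proof of (3).
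\end{proof}

For a family $z=(z_R)_R$ with $z_R\in Z_R$ and finitely many nonzero members, we write $\|z\|_*^2:=\sum_R|z_R|_R^2$. Lemmas~\ref{lem:Z}(1) and~\ref{lem:square} imply
\begin{equation}\label{eq:bessel}
\Big|\sum_R\ip{z_R}v\Big|\lesssim\|z\|_*|v|_a\quad\text{for all }v\in V,\qquad\text{and hence}\qquad\Big|G\sum_Rz_R\Big|_a\lesssim\|z\|_*.
\end{equation}

\subsection{Summation across the levels}

A part that is discarded on one level affects all coarser levels. The following lemma bounds the total effect, independently of the number of levels.

\begin{lemma}\label{lem:levels}
For finitely many cubes $Q$, let $\zeta_Q\in\{\chi_Q,\psi_Q\}$, $w_Q\in V_0$ and $\tau_Q\ge0$ be given such that
\[
\supp w_Q\subseteq12Q,\qquad\|w_Q\|_{h_Q,\R^d}\le\tau_Q,\qquad|a(\zeta_Qw_Q,v)|\le\tau_Q\beta_Q(v)\quad\text{for all }v\in V_0.
\]
Then, for every family $z$ as above,
\[
\Big|\sum_Q\sum_{j(R)>j(Q)}\zeta_Q[R]\ip{w_Q}{z_R}\Big|\lesssim\Big(\sum_Q\tau_Q^2\Big)^{1/2}\|z\|_*.
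\]
\end{lemma}

\begin{proof}
Write $\bar\tau_j^2:=\sum_{Q\in\QQ_j}\tau_Q^2$, $\bar\tau^2:=\sum_j\bar\tau_j^2$ and $\bar z_i^2:=\sum_{R\in\QQ_i}|z_R|_R^2$.

The function $w:=\sum_Q\zeta_Qw_Q$ lies in $V_0$. Thus $|w|_a^2\le\sum_Q\tau_Q\beta_Q(w)\lesssim\bar\tau|w|_a$ by Lemma~\ref{lem:square}. From \eqref{eq:bessel} we obtain
\begin{equation}\label{eq:full}
\Big|\sum_{Q,R}\ip{\zeta_Qw_Q}{z_R}\Big|\lesssim\bar\tau\|z\|_*.
\end{equation}
The difference between this sum and the one in the statement is $\sum_{i,j}D_{ij}$, where
\[
D_{ij}:=\sum_{Q\in\QQ_j}\sum_{R\in\QQ_i}\ip{g_{QR}}{z_R},\qquad
g_{QR}:=\begin{cases}\zeta_Qw_Q&\text{if }i\le j,\\(\zeta_Q-\zeta_Q[R])w_Q&\text{if }i>j.\end{cases}
\]
We claim that
\begin{equation}\label{eq:Dij}
|D_{ij}|\lesssim2^{-|i-j|}\bar\tau_j\bar z_i.
\end{equation}
Then $\sum_{i,j}|D_{ij}|\lesssim\bar\tau\|z\|_*$ by Young's inequality, and the lemma follows from \eqref{eq:full}.

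Let $i\le j$. Bounded overlap and \eqref{eq:weights} give
\[
|D_{ij}|\le\Big\|\sum_{Q\in\QQ_j}\zeta_Qw_Q\Big\|_{L^2}\Big\|\sum_{R\in\QQ_i}z_R\Big\|_{L^2}\lesssim\frac{W(h_i)}{W(h_j)}\bar\tau_j\bar z_i\le2^{i-j}\bar\tau_j\bar z_i.
\]

Let $i>j$, and write $g:=g_{QR}$. For $1\le l\le k$, we have $\nabla^lg=(\zeta_Q-\zeta_Q[R])\nabla^lw_Q+F_lw_Q$, where $F_l$ is formed with $\zeta_Q$. Every constant symmetric tensor is the $l$-th derivative of a polynomial in $\mathbb{P}^l\subseteq\Pk$. So Poincar\'e's inequality, \eqref{eq:freeze} and \eqref{eq:F} yield
\begin{align*}
h_i^{-l}\inf_{p\in\Pk}\|g-p\|_{L^2(4R)}&\lesssim\inf_{c\text{ constant}}\|\nabla^lg-c\|_{L^2(4R)}\\
&\lesssim2^{j-i}|w_Q|_{H^l(4R)}+h_i|F_lw_Q|_{H^1(4R)}\lesssim2^{j-i}\sum_{s\le l}h_j^{s-l}|w_Q|_{H^s(4R)}.
\end{align*}
Square this, multiply by $\sigma_l$ and sum over $l$. Since $z_R$ is orthogonal to $\Pk$, we conclude that
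\[
|\ip g{z_R}|\le|z_R|_R\,W(h_i)\inf_{p\in\Pk}\|g-p\|_{L^2(4R)}\lesssim2^{j-i}|z_R|_R\,\|w_Q\|_{h_j,4R}.
\]
Each $4R$ meets a bounded number of the cubes $12Q$, $Q\in\QQ_j$, and $\sum_{R\in\QQ_i}\|w_Q\|_{h_j,4R}^2\lesssim\tau_Q^2$. The Cauchy--Schwarz inequality now gives \eqref{eq:Dij}.
\end{proof}

\subsection{The truncated upward pass}

Let $\Pi_Q$ be the orthogonal projection of $L^2(\R^d)$ onto $\Vh(4Q)$.

\begin{definition}\label{def:pass}
Given $\bff\in\R^N$, we proceed from level $j_1$ to level $j_0$ and define $\tilde\mu_Q\bff\in Y_Q$ and $z_Q\in Z_Q$ by the orthogonal splitting
\[
\tilde\mu_Q\bff+z_Q=\begin{cases}\mu_Q\bff&\text{if }j(Q)=j_1,\\ \Pi_Q\sum_{j(R)=j(Q)+1}c_{QR}\,\tilde\mu_R\bff&\text{if }j(Q)<j_1.\end{cases}
\]
The symmetric matrix $\bM$ is defined by
\begin{equation}\label{eq:M}
\ip{\bM\bff}\bg:=\sum_n\bS_{nn}\bff_n\bg_n-\sum_{Q,Q'}\omega_{QQ'}\ip{\tilde\mu_Q\bff}{G\tilde\mu_{Q'}\bg}.
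\end{equation}
\end{definition}

Both $\tilde\mu_Q\bff$ and $z_Q$ are linear in $\bff$. By induction, they are zero if $\bff$ vanishes at the points in $Q$.

\begin{lemma}\label{lem:pass}
Let $t_Q:=\sum_{j(R)\ge j(Q)}c_{QR}z_R$. Then $t_Q$ vanishes outside $4Q$, and
\begin{equation}\label{eq:defect}
\ip{\tilde\mu_Q\bff}w=\ip{\mu_Q\bff-t_Q}w\qquad\text{for all }w\in\Vh(4Q).
\end{equation}
There is $L_0=L_0(d,k)$ such that $\|z\|_*\lesssim2^{-L}|U\bff|_a$ whenever $L\ge L_0$.
\end{lemma}

\begin{proof}
The support property follows from \eqref{eq:nest}. On level $j_1$ we have $t_Q=z_Q$, so \eqref{eq:defect} holds there. Assume it on level $j+1$, and let $Q\in\QQ_j$ and $w\in\Vh(4Q)$. If $c_{QR}\neq0$, then $w|_{4R}\in\Vh(4R)$. Using $\chi_Q=\sum_{R\in\QQ_{j+1}}c_{QR}\chi_R$, we get
\[
\ip{\tilde\mu_Q\bff+z_Q}w=\sum_{R\in\QQ_{j+1}}c_{QR}\ip{\mu_R\bff-t_R}w=\ip{\mu_Q\bff-(t_Q-z_Q)}w.
\]
This proves \eqref{eq:defect}.

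Set $u:=U\bff$ and $e_Q:=W_Q^{-2}z_Q$, and test \eqref{eq:defect} with $w=e_Q$. The left-hand side vanishes because $Y_Q\perp Z_Q$. Since $\chi_Qe_Q\in V_0$, we have $a(u,\chi_Qe_Q)=0$, and thus $\ip{\mu_Q\bff}{e_Q}=\Gamma_{\chi_Q}(u,e_Q)$. Summing over $Q$ leads to
\begin{equation}\label{eq:energy}
\|z\|_*^2=\sum_Q\Gamma_{\chi_Q}(u,e_Q)-\sum_Q\sum_{j(R)>j(Q)}c_{QR}\ip{e_Q}{z_R}.
\end{equation}
By Lemmas~\ref{lem:Z}(2) and~\ref{lem:square}, the first sum is $\lesssim2^{-L}\|z\|_*|u|_a$ in modulus.

For the second sum, let $w_Q:=\kappa_Qe_Q\in V_0$, where $\kappa_Q$ is an $h_Q$-multiplier on $3Q$ that equals one on $\frac52Q$. By \eqref{eq:nest}, we may replace $e_Q$ by $w_Q$. For $v\in V_0$, we have $a(\chi_Qv,e_Q)=0$ and therefore
\[
a(\chi_Qw_Q,v)=a(\chi_Qe_Q,v)=-\Gamma_{\chi_Q}(v,e_Q).
\]
According to Lemma~\ref{lem:Z}(2), the hypotheses of Lemma~\ref{lem:levels} hold with $\zeta_Q=\chi_Q$ and $\tau_Q\lesssim2^{-L}|z_Q|_Q$. So the second sum is $\lesssim2^{-L}\|z\|_*^2$ in modulus. For $L\ge L_0(d,k)$, it can be absorbed into the left-hand side of \eqref{eq:energy}.
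\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L\ge L_0$, and let $\bM$ be given by \eqref{eq:M}.

\emph{Step 1: Splitting the error.} Fix $\bff$, and let $u:=U\bff$ and $z_Q,t_Q$ be as above. If $Q,Q'$ are far, then $G$ maps functions supported in one of the cubes $4Q$, $4Q'$ to functions whose restriction to the other lies in $\Vh$. Applying \eqref{eq:defect} twice gives
\[
\ip{\tilde\mu_Q\bff}{G\tilde\mu_{Q'}\bff}=\ip{\mu_Q\bff-t_Q}{G(\mu_{Q'}\bff-t_{Q'})}.
\]
Comparing \eqref{eq:M} with \eqref{eq:rep}, we find $\ip{(\bM-\bS)\bff}\bff=2\Sigma_1-\Sigma_2$, where
\[
\Sigma_1:=\sum_{Q,Q'}\omega_{QQ'}\ip{\mu_{Q'}\bff}{Gt_Q},\qquad\Sigma_2:=\sum_{Q,Q'}\omega_{QQ'}\ip{Gt_Q}{t_{Q'}}.
\]

\emph{Step 2: The term $\Sigma_1$.} Insert the definition of $t_Q$. If $\omega_{QQ'}c_{QR}\ne0$, then $z_R$ vanishes on $4Q'$. Hence \eqref{eq:far} and \eqref{eq:tele} yield
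\[
\Sigma_1=-\sum_R\ip{z_R}{U((1-\psi_R)\bff)}.
\]
We use $\psi_R=1$ on $4R$, then \eqref{eq:green}, and finally $a(u,\psi_RGz_R)=0$ to compute
\[
\ip{z_R}{U((1-\psi_R)\bff)}=\ip{z_R}{\psi_Ru-U(\psi_R\bff)}=a(\psi_Ru,Gz_R)=\Gamma_{\psi_R}(u,Gz_R).
\]
By Lemmas~\ref{lem:Z}(3) and~\ref{lem:square}, it follows that $|\Sigma_1|\lesssim\|z\|_*|u|_a$.

\emph{Step 3: The term $\Sigma_2$.} After inserting the definitions of $t_Q$ and $t_{Q'}$, the product $\ip{Gz_R}{z_{R'}}$ appears with the weight $\sum_{Q,Q'}\omega_{QQ'}c_{QR}c_{Q'R'}$, summed over the levels up to $\min\{j(R),j(R')\}$. This weight is symmetric in $R$ and $R'$. For $j(R)\le j(R')$, it equals $1-\psi_R[R']$ by \eqref{eq:tele}. Therefore
\[
\Sigma_2=\Big|G\sum_Rz_R\Big|_a^2-\sum_{\substack{j(R)=j(R')\\R,R'\text{ near}}}a(Gz_R,Gz_{R'})-2\sum_R\sum_{j(R')>j(R)}\psi_R[R']\ip{Gz_R}{z_{R'}}.
\]
The first term is $\lesssim\|z\|_*^2$ by \eqref{eq:bessel}. The second obeys the same bound by Lemma~\ref{lem:Z}(3), since every cube is near a bounded number of cubes.

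For the third term, let $w_R:=\kappa_RGz_R\in V_0$, where now $\kappa_R$ is an $h_R$-multiplier on $12R$ that equals one on $11R$. By \eqref{eq:nestpsi}, we may replace $Gz_R$ by $w_R$. For $v\in V_0$, we have
\[
a(\psi_Rw_R,v)=a(\psi_Rv,Gz_R)-\Gamma_{\psi_R}(v,Gz_R)=\ip{z_R}v-\Gamma_{\psi_R}(v,Gz_R).
\]
By Lemma~\ref{lem:Z}(1) and (3), we can apply Lemma~\ref{lem:levels} with $\zeta_R=\psi_R$ and $\tau_R\lesssim|z_R|_R$. Altogether, $|\Sigma_2|\lesssim\|z\|_*^2$.

\emph{Step 4: Spectral equivalence.} Steps 1--3 and Lemma~\ref{lem:pass} show that
\[
|\ip{(\bM-\bS)\bff}\bff|\le C_1(d,k)\,2^{-L}|u|_a^2=C_1(d,k)\,2^{-L}\ip{\bS\bff}\bff.
\]
We choose $L:=\max\{L_0,\lceil\log_2(C_1/\eps)\rceil\}\lesssim\ln(1/\eps)$. This proves (1).

\emph{Step 5: Rank bound.} Let $(I,J)$ be $\eta$-admissible. As $\bM$ is symmetric, we may assume $\diam X_I\le\eta\dist(X_I,X_J)$. Let $\Delta$ be the distance between $X_I$ and $X_J$ in the maximum norm, and let $j$ be the smallest integer with $10mh_j\le\Delta$. Then $j_0<j\le j_1$ by \eqref{eq:j0j1}. Since $h_j\gtrsim\dist(X_I,X_J)$, only $\lesssim(1+\eta)^d$ cubes of $\QQ_j$ meet $X_I$.

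Consider the vectors $\bff$ supported in $I$ with $\tilde\mu_Q\bff=0$ for all these cubes. By \eqref{eq:dimY}, they form a subspace of $\R^I$ of codimension $\lesssim(1+\eta)^dL^{d-1}$. It suffices to show that $\ip{\bM\bff}\bg=0$ for every such $\bff$ and every $\bg$ supported in $J$.

The diagonal term in \eqref{eq:M} is zero because $I\cap J=\emptyset$. We have $\tilde\mu_Q\bff=0$ for all $Q\in\QQ_j$, and by Definition~\ref{def:pass} also on all coarser levels. On a level $i>j$, only pairs $R,R'$ that meet $X_I$ and $X_J$, respectively, can contribute. Such cubes are far. So are all $Q,Q'\in\QQ_{i-1}$ with $c_{QR}c_{Q'R'}\ne0$, because they meet $X_I$ and $X_J$ as well and $10mh_{i-1}\le\Delta$. Hence
\[
\omega_{RR'}=1-\sum_{Q,Q'\in\QQ_{i-1}}c_{QR}c_{Q'R'}=0.
\]
This proves (2).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:H}]
Set $\sigma:=(C(d,k)(1+\eta)^d)^{-1/(d-1)}$ and $\eps:=\exp(-\sigma r^{1/(d-1)})$. If $\eps\le1/2$, take $\bM$ from Theorem~\ref{thm:main}. Otherwise, take $\bM:=\boldsymbol0$.

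Under the assumptions of \cite{AFM}, disjoint bump functions of radius $h_{\min}$ yield an interpolant $v$ of $\bff$ with $|v|_a^2\le Ch_{\min}^{d-2k}\|\bff\|_2^2$, see \cite[Lemma~3.17]{AFM}. The minimality of $U\bff$ gives $\|\bS\|_2\le Ch_{\min}^{d-2k}\le C'N^{\sigma_{\mathrm{card}}(2k-d)/d}$.
\end{proof}

\subsection{The storage bound}\label{ssec:storage}

The cluster tree of an arbitrary point set can have depth of order $N$, so we cannot count level by level. We combine row skeletons, as in \cite{MR}, with the linear size of well-separated pair decompositions \cite{CK}.

\begin{proof}[Proof of Corollary~\ref{cor:H2}]
Let $r\in\N$, $r\lesssim\ln(1/\eps)^{d-1}$, bound the ranks of $\bM$ on all $\sqrt d$-admissible pairs.

\emph{Clusters and blocks.} Bisect a half-open cube containing $X$ repeatedly in all directions. The clusters are the distinct nonempty sets $\{n\,|\,x_n\in T\}$, where $T$ is one of the resulting cubes. They form a tree with singleton leaves and fewer than $2N$ nodes.

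Call a pair $(T,T')$ of cubes of equal side length $t$ \emph{listed} if their closures are disjoint, while the closures of their fathers are not. Then $\dist(T,T')\ge t$ and $\diam(T\cup T')\le4\sqrt d\,t$. Every pair of distinct points lies in exactly one listed pair. So the corresponding blocks $I\times J$ of clusters, together with the $N$ diagonal entries, partition the matrix.

\emph{Nested bases.} For a cluster $I$, let
\[
F(I):=\{n\notin I\,|\,\diam X_I\le\sqrt d\,\dist(x_n,X_I)\}.
\]
Then $\bM|_{I\times F(I)}$ has rank at most $r$, and $F(I')\supseteq F(I)$ for every son $I'$ of $I$. Starting from the leaves, we choose $\hat I\subseteq I$ such that the rows with indices in $\hat I$ form a basis of the row space of $\bM|_{I\times F(I)}$. If $I$ is not a leaf, the rows in the sets $\hat I'$ of its sons span this space, so we can select $\hat I$ among them.

This produces nested bases with $\bM|_{I\times F(I)}=\bV_I\bM|_{\hat I\times F(I)}$. Apart from unit rows, the transfer matrices contain at most $r$ numbers for each index that is not selected. An index is dropped at most once, so these are at most $rN$ numbers in total. Every listed block satisfies $J\subseteq F(I)$ and $I\subseteq F(J)$, and thus
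\[
\bM|_{I\times J}=\bV_I\,\bM|_{\hat I\times\hat J}\,\bV_J^T.
\]
It remains to bound $\sum\#\hat I\,\#\hat J$, where the sum runs over the listed blocks.

\emph{Counting pairs.} For $Y\subseteq X$, let $n(Y)$ be the number of listed pairs in which both cubes meet $Y$. We claim that $n(Y)\lesssim\#Y$. Order $Y=\{y_1,y_2,\dots\}$ so that each $y_i$ maximizes $\rho_i:=\dist(y_i,\{y_1,\dots,y_{i-1}\})$, with $\rho_1:=\infty$. For every $t>0$, each point of $Y$ has distance less than $t/3$ from some $y_i$ with $\rho_i\ge t/3$.

A counted pair $(T,T')$ of side $t$ therefore has two such points within $t/3$ of $T$ and $T'$, respectively, and they are distinct. The later one satisfies $t/3\le\rho_i\le(4\sqrt d+1)t$, and we charge the pair to it. A given point can be charged for boundedly many side lengths, and by boundedly many pairs for each of them. This proves the claim.

Now form $Y$ by keeping each point of $X$ independently with probability $1/r$. A cluster $I$ is hit with probability at least $1-e^{-\#I/r}\ge\min\{r,\#I\}/(2r)\ge\#\hat I/(2r)$. Disjoint clusters are hit independently, so
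\[
\sum\#\hat I\,\#\hat J\le4r^2\,\mathbb{E}\,n(Y)\lesssim r^2\,\mathbb{E}\,\#Y=rN.
\]
Finally, the usual $\mathcal{H}^2$ matrix-vector product uses each stored number a bounded number of times and needs $\lesssim r$ further operations per cluster.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Concrete kernels}

The \emph{polyharmonic splines} $\|x\|^{2k-d}$ for odd $d$ and $\|x\|^{2k-d}\ln\|x\|$ for even $d$, suitably normalized, correspond to $k_{\min}=k$ \cite[Lemma~2.11]{AFM}. For thin-plate splines in the plane and any $N$ points that are not collinear, we obtain ranks $\mathcal{O}(\ln(1/\eps))$ and storage $\mathcal{O}(N\ln(1/\eps))$ with absolute constants. At accuracy $\eps$, the rank guaranteed by \eqref{eq:AFM} is $\mathcal{O}(\ln(N/\eps)^3)$.

The \emph{Mat\'ern functions} $\|x\|^\nu K_\nu(b\|x\|)$ with $\nu,b>0$ and $k:=\nu+d/2\in\N$ correspond to $\LL=(b^2-\Delta)^k$ \cite[Lemma~2.10]{AFM}. Theorem~\ref{thm:main} applies to $\bA^{-1}$ for every finite point set, uniformly in the shape parameter $b$. If instead $\nu+(d+1)/2\in\N$, we regard $X$ as a subset of $\R^{d+1}$, which does not change $\bA$. This gives the same conclusions with $\ln(1/\eps)^d$ in place of $\ln(1/\eps)^{d-1}$. It covers the values $\nu=1/2,3/2,5/2$ in the plane. We make no optimality claim in this second case.

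For $d=1$, which we have excluded, no approximation is needed. Let $B$ be a bounded open interval that contains $X_I$ and whose closure misses $X_J$, and let $\bff$ be supported in $I$. Suppose that the derivatives of $U\bff$ of order below $k$ vanish at both ends of $B$. Cutting $U\bff$ off outside $B$ then gives an interpolant of no greater energy, so $U\bff$ is supported in $\overline B$. By Lemma~\ref{lem:facts}(3), $\bS\bff$ vanishes on $J$. Hence $\bS|_{J\times I}$ has rank at most $2k$.

\subsection{Grids on which the rate is attained}

In this subsection, constants may depend on $d$, $k$, the $\sigma_l$, $\varphi$ and $\eta$, but not on $\delta$, $r$ or $L$. We use complex scalars, which does not affect singular values.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: A large space of solutions.} Let $\lambda\in\mathbb{C}$ be a root of $\sum_l\sigma_l\lambda^l$, and let $\Omega$ be the ball of radius $3\sqrt d$ about the origin. For a homogeneous harmonic polynomial $Y$ of degree $n$, the function
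\[
w(x)=Y(x)\Psi_n(\|x\|^2),\qquad\Psi_n(s):=\sum_{i\ge0}\frac{(-\lambda s/4)^i}{i!\,(n+d/2)_i},
\]
satisfies $-\Delta w=\lambda w$, and hence $\LL w=0$. Here $(\cdot)_i$ is the rising factorial. For all large $n$, we have $1/2\le|\Psi_n(\|x\|^2)|\le2$ on $\Omega$.

For large $L$, let $\mathcal{W}_L$ be the span of these functions with $L\le n\le2L$. Then $\dim\mathcal{W}_L\gtrsim L^{d-1}$. Write $\|w\|:=\|w\|_{L^2(\Omega)}$. Since spherical harmonics are orthogonal on every sphere about the origin, we have for $0<t\le1/2$
\begin{equation}\label{eq:doubling}
\|w\|\le4(3\sqrt d/t)^{2L+d/2}\|w\|_{L^2(K_0)}\qquad\text{for all }w\in\mathcal{W}_L.
\end{equation}

\emph{Step 2: The choice of $t$.} The function $w(x)e^{\sqrt\lambda x_{d+1}}$ is harmonic in $\R^{d+1}$. Moreover, $\varphi$ is real analytic away from the origin, because $\LL$ is elliptic with constant coefficients. So there is $C_0$ such that, for all $p\in\N_0$, $1\le i\le d$, $w\in\mathcal{W}_L$ and $x\in[-\frac12,\frac12]^d$,
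\begin{equation}\label{eq:analytic}
\|\partial_i^pw\|_{L^\infty([-2,2]^d)}\le C_0^{p+1}p!\,\|w\|,\qquad\|\partial_i^p\varphi(x-\cdot)\|_{L^\infty(K_1)}\le C_0^{p+1}p!.
\end{equation}
Divide $K_0$ and $K_1$ into cells of side $t$. On each cell, consider tensor product interpolation of degree $p\ge1$ at equispaced nodes. Its Lebesgue constant is at most $2^{dp}$, and its error for a function $g$ is at most
\[
d\,2^{dp}t^{p+1}\max_i\|\partial_i^{p+1}g\|_{L^\infty}/(p+1)!.
\]
We fix $t\in2^{-\N}$ so small that, for all $p\ge1$, this error is at most $2^{-p}\|w\|$ for $g=w$ and at most $2^{-p}$ for $g=\varphi(x-\cdot)$ on $K_1$. We also require that $\diam K_0\le\eta\dist(K_0,K_1)$ and that $\Xi:=K_1\cap t\Z^d$ is unisolvent. Then $X\supseteq\Xi$ is unisolvent and $(I,J)$ is $\eta$-admissible. If $p$ is a power of two with $p\le t/\delta$, all nodes belong to $X$.

\emph{Step 3: The block of $\bA$.} Let $w\in\mathcal{W}_L$. By \eqref{eq:doubling} and Step 2, we have
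\[
e^{-C_1L}\|w\|\le\|w\|_{L^\infty(K_0)}\le2^{dp_1}\max_{K_0\cap(t/p_1)\Z^d}|w|+2^{-p_1}\|w\|
\]
for every $p_1\in\N$. For a suitable power of two $p_1\lesssim L$, the maximum is therefore at least $e^{-C_2L}\|w\|$.

Fix $\kappa\in C_0^\infty((-2,2)^d)$ with $\kappa=1$ on $[-1,1]^d$. The function $\varrho:=\LL(\kappa w)$ is supported in $K_1$, and $\|\varrho\|_{L^1}\lesssim\|w\|$ by interior estimates. For $x\in K_0$, we have
\[
w(x)=\int_{K_1}\varphi(x-y)\varrho(y)\,\mathrm{d}y.
\]
Replace $\varphi(x-\cdot)$ by its cellwise interpolant of degree $p$, where $p$ is a power of two with $p\le t/\delta$. This yields a vector $\bc\in\mathbb{C}^J$ that depends linearly on $w$ and satisfies
\[
\|\bc\|_1\lesssim2^{dp}\|w\|,\qquad\Big|w(x)-\sum_{n\in J}\bc_n\varphi(x-x_n)\Big|\lesssim2^{-p}\|w\|\quad\text{for }x\in K_0.
\]
Choose $p_1\le p\lesssim L$ so large that this error is at most $\frac12e^{-C_2L}\|w\|$. Since $N^{1/d}\le5/\delta$, the condition $p\le t/\delta$ holds if $L\le c_1N^{1/d}$. In that case, the map $w\mapsto\bc$ is injective, and on its range
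\begin{equation}\label{eq:Alower}
\|\bA|_{I\times J}\,\bc\|_2\ge e^{-C_3L}\|\bc\|_2.
\end{equation}

\emph{Step 4: The block of $\bS$.} Extend $\bc$ by zero, and keep only the vectors with $\bB\bc=\boldsymbol0$. This lowers the dimension by at most $\dim P$. The rows of \eqref{eq:SA} with indices in $I$ then read
\[
\bS|_{I\times J}\,\bA|_{J\times J}\,\bc=-\bS|_{I\times I}\,\bA|_{I\times J}\,\bc.
\]
If a real vector $\bff$ is supported in $I$, then $U\bff$ vanishes on the fixed set $\Xi$. Lemma~\ref{lem:facts} gives
\[
\|\bff\|_2^2\le N\|U\bff\|_{L^\infty(K_0)}^2\lesssim N\ip{\bS\bff}\bff.
\]
So the smallest eigenvalue of $\bS|_{I\times I}$ is $\gtrsim N^{-1}$. Also, $\|\bA\|_2\lesssim N$. With $\bg:=\bA|_{J\times J}\,\bc$, we infer from \eqref{eq:Alower} that
\[
\|\bS|_{I\times J}\,\bg\|_2\gtrsim N^{-1}e^{-C_3L}\|\bc\|_2\gtrsim N^{-2}e^{-C_3L}\|\bg\|_2.
\]
The first inequality shows that $\bc\mapsto\bg$ is injective. Hence the bound holds on a space of dimension at least $\dim\mathcal{W}_L-\dim P$.

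Given $r\ge1$, choose $L\lesssim r^{1/(d-1)}$ large enough for Step 1 and such that this dimension exceeds $r$. The condition $L\le c_1N^{1/d}$ is met if $r\le cN^{(d-1)/d}$ with a small constant $c$. The min-max principle concludes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[AFM23a]{AFMexp} N.~Angleitner, M.~Faustmann, and J.~M. Melenk, \emph{Exponential meshes and $\mathcal{H}$-matrices}, Comput. Math. Appl. \textbf{130} (2023), 21--40.

\bibitem[AFM23b]{AFM} N.~Angleitner, M.~Faustmann, and J.~M. Melenk, \emph{$\mathcal{H}$-inverses for RBF interpolation}, Adv. Comput. Math. \textbf{49} (2023), Article 85; arXiv:2109.05763.

\bibitem[BBB16]{BBB} M.~Bebendorf, M.~Bollh\"ofer, and M.~Bratsch, \emph{On the spectral equivalence of hierarchical matrix preconditioners for elliptic problems}, Math. Comp. \textbf{85} (2016), 2839--2861.

\bibitem[BCR91]{BCR} G.~Beylkin, R.~Coifman, and V.~Rokhlin, \emph{Fast wavelet transforms and numerical algorithms I}, Comm. Pure Appl. Math. \textbf{44} (1991), 141--183.

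\bibitem[BH03]{BH03} M.~Bebendorf and W.~Hackbusch, \emph{Existence of $\mathcal{H}$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients}, Numer. Math. \textbf{95} (2003), 1--28.

\bibitem[B\"or10]{Boerm} S.~B\"orm, \emph{Approximation of solution operators of elliptic partial differential equations by $\mathcal{H}$- and $\mathcal{H}^2$-matrices}, Numer. Math. \textbf{115} (2010), 165--193.

\bibitem[CK95]{CK} P.~B. Callahan and S.~R. Kosaraju, \emph{A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields}, J. ACM \textbf{42} (1995), 67--90.

\bibitem[dB01]{deBoor} C.~de~Boor, \emph{A practical guide to splines}, revised ed., Springer, 2001.

\bibitem[DJ84]{DJ} G.~David and J.-L. Journ\'e, \emph{A boundedness criterion for generalized Calder\'on--Zygmund operators}, Ann. of Math. \textbf{120} (1984), 371--397.

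\bibitem[Dor85]{Dorronsoro} J.~R. Dorronsoro, \emph{A characterization of potential spaces}, Proc. Amer. Math. Soc. \textbf{95} (1985), 21--31.

\bibitem[Duc77]{Duchon} J.~Duchon, \emph{Splines minimizing rotation-invariant semi-norms in Sobolev spaces}, Lecture Notes in Math., vol. 571, Springer, 1977, 85--100.

\bibitem[FIL14]{FIL} C.~L. Fefferman, A.~Israel, and G.~K. Luli, \emph{Fitting a Sobolev function to data}, arXiv:1411.1786, 2014.

\bibitem[FMP15]{FMP15} M.~Faustmann, J.~M. Melenk, and D.~Praetorius, \emph{$\mathcal{H}$-matrix approximability of the inverses of FEM matrices}, Numer. Math. \textbf{131} (2015), 615--642.

\bibitem[GK69]{GK} I.~C. Gohberg and M.~G. Kre\u{\i}n, \emph{Introduction to the theory of linear nonselfadjoint operators}, Amer. Math. Soc., 1969.

\bibitem[GR87]{GR} L.~Greengard and V.~Rokhlin, \emph{A fast algorithm for particle simulations}, J. Comput. Phys. \textbf{73} (1987), 325--348.

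\bibitem[Hac15]{Hackbusch} W.~Hackbusch, \emph{Hierarchical matrices: algorithms and analysis}, Springer, 2015.

\bibitem[HMP26]{HMP} M.~Hauck, C.~Ma, and D.~Peterseim, \emph{Local approximation of $A$-harmonic functions and the super-localization conjecture}, arXiv:2610.25230, 2026.

\bibitem[Jin26]{Jin} K.~Jin, \emph{Local approximation widths for elliptic equations with measurable coefficients}, manuscript, 2026, as cited in \cite{HMP}.

\bibitem[LW00]{LiWang} P.~Li and J.~Wang, \emph{Counting dimensions of $L$-harmonic functions}, Ann. of Math. \textbf{152} (2000), 645--658.

\bibitem[Ma26]{Ma} C.~Ma, \emph{A unified framework for multiscale spectral generalized FEMs and low-rank approximations to multiscale PDEs}, Found. Comput. Math. \textbf{26} (2026), 1699--1758.

\bibitem[MR07]{MR} P.~G. Martinsson and V.~Rokhlin, \emph{An accelerated kernel-independent fast multipole method in one dimension}, SIAM J. Sci. Comput. \textbf{29} (2007), 1160--1178.

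\bibitem[SKO21]{SKO} F.~Sch\"afer, M.~Katzfuss, and H.~Owhadi, \emph{Sparse Cholesky factorization by Kullback--Leibler minimization}, SIAM J. Sci. Comput. \textbf{43} (2021), A2019--A2046.

\bibitem[SSO21]{SSO} F.~Sch\"afer, T.~J. Sullivan, and H.~Owhadi, \emph{Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity}, Multiscale Model. Simul. \textbf{19} (2021), 688--730.

\bibitem[Ste70]{Stein} E.~M. Stein, \emph{Singular integrals and differentiability properties of functions}, Princeton University Press, 1970.

\bibitem[Wah90]{Wahba} G.~Wahba, \emph{Spline models for observational data}, SIAM, 1990.

\bibitem[Wen05]{Wendland} H.~Wendland, \emph{Scattered data approximation}, Cambridge University Press, 2005.

\end{thebibliography}

\end{document}
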